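# Structure learning at the zeros of the diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the graph of a stochastic differential equation (SDE) can be learned from one trajectory on a fixed time interval? Wang, Jennings and Gong (2024) state that all of it can, provided the diffusion is diagonal and non-zero. By Girsanov's theorem, this fails for edges that act only through the drift. We show that these edges become learnable when the diffusion is allowed to vanish. For Lipschitz coefficients, one path determines the drift of a variable at every instant when that variable's noise is zero. For smooth coefficients, a single such instant also reveals parents. For analytic models with regular zeros, we determine exactly which edges a path reveals. With $n$ samples, a finite drift dictionary and an unknown diffusion, the minimax rate at zeros driven by other variables is $n^{-1/4}$ without measurement error and $n^{-1/12}$ with it. At a zero crossed once by the variable itself, the optimal rate can be $(\log n)^{-1/2}$.

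## 1 Introduction

Many systems can be recorded only once and for a limited time, although at high frequency. Wang et al. (2024) model such data by a latent SDE with diagonal noise. Its *signature graph* has an edge $i\to j$ when the drift or the diffusion of variable $j$ depends on variable $i$. Their Theorem 4.3 asserts that this graph is recovered from a single series on $[0,T]$ as the sampling becomes dense.

However, two models with the same nowhere-zero diffusion have equivalent laws on $[0,T]$, so no method can separate them consistently. The proof in that paper divides the log-likelihood by the number of observations, which erases a log-likelihood ratio that stays bounded. This obstruction is classical, and it suggests that only diffusion edges can be learned.

We ask what happens when a diffusion coefficient passes through zero. This occurs for linear multiplicative noise (Chen et al., 2026) and for Gaussian stochastic volatility (Stein and Stein, 1991). The path typically spends zero time at such points, yet they are enough. Our contributions are:

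1. We show that one path determines the drift $f_j$ wherever it meets a zero of the diffusion $g_j$ (Theorem 1). Lipschitz continuity suffices, and no smaller Hölder exponent does.
2. We construct a test for $i\to j$ that almost surely gives no false positive, and that succeeds if at one instant $g_j=0$ and $g_i\,\partial_if_j\ne0$ (Theorem 2). For analytic models with regular zeros, no test without false positives detects more (Theorem 3). This gives a corrected consistency theorem (Corollary 4).
3. We give an explicit estimator from noisy samples, and prove matching upper and lower rates for two kinds of zero (Theorems 5 and 6).

## 2 Preliminaries

**Models.** A model consists of $z_0\in\mathbb R^D$ and globally Lipschitz maps $f,g:\mathbb R^D\to\mathbb R^D$. The state solves
$$dZ_{t,j}=f_j(Z_t)\,dt+g_j(Z_t)\,dW_{t,j},\qquad Z_0=z_0,$$
with independent Brownian motions $W_j$. We allow $g_j$ to vanish, and write $\Sigma_j=\{g_j=0\}$. A model is *smooth* or *analytic* if $f,g$ are $C^\infty$ or real analytic.

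The signature graph of a smooth model contains $i\to j$ unless $\partial_if_j\equiv\partial_ig_j\equiv0$. An edge with $\partial_ig_j\equiv0$ is a *drift edge*. The variance rate of $g_j(Z)$ is
$$\sigma_j^2=\sum_k(g_k\,\partial_kg_j)^2 .$$

**Observations.** We observe $X_r=Z_{t_r}+\epsilon_r$, where the errors are i.i.d., centred and independent of $W$. If the times $t_1,t_2,\dots$ are dense in $[0,T]$, the data determine the path almost surely: average along a subsequence of times tending to each rational.

**Path functionals.** The integral of a continuous adapted process against a semimartingale is given by a measurable map of their paths that does not depend on the law (Karandikar, 1995). Hence $a_j(t):=\frac{d}{dt}[Z_j]_t=g_j^2(Z_t)$ can be computed without knowing the model. For smooth models, the Itô and Tanaka formulas also give
$$\tfrac{d}{dt}[a_j,Z_i]_t=2(g_i^2g_j\,\partial_ig_j)(Z_t),\qquad \tfrac{d}{dt}[\sqrt{a_j}]_t=\sigma_j^2(Z_t).\tag{1}$$
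Other standard facts of stochastic calculus are used as in Revuz and Yor (1999).

**Certificates.** A *certificate* for $i\to j$ is a universally measurable set of paths on $[0,T]$ that has probability zero under every smooth model without this edge.

## 3 Learning from the instants when the noise vanishes

### 3.1 A certificate for each edge

**Value of the drift.** For an interval $I$, set
$$w_m(s)=\frac1{a_j(s)+\exp(-e^m)},\qquad F_j(I)=\limsup_{m\to\infty}\frac{\int_Iw_m(s)\,dZ_{s,j}}{\int_Iw_m(s)\,ds}.$$
Let $F_j(t)$ be the upper limit of $F_j(I)$ along closed dyadic subintervals of $[0,T]$ that contain $t$ and shrink to it.

**Slope of the drift.** For a time $\tau$ and $h=3^{-m-1}$, set
$$U_m=\frac{Z_{\tau+3h,j}-2Z_{\tau+2h,j}+Z_{\tau+h,j}}{h^{3/2}},\qquad V_m=\frac{Z_{\tau+3h,i}-Z_{\tau+h,i}}{h^{1/2}},$$
and let $Q_M(\tau)=M^{-1}\sum_{m=1}^MU_mV_m$. Terms with $\tau+3h>T$ are omitted.

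**The certificate.** For rational $q\ge0$, let $\tau_q=\inf\{t\ge q:a_j(t)=0\}$. We use only those $q$ with $\tau_q<T$. These times are dense among the zeros of $a_j$ in $[0,T)$. Let $A_{ij}$ be the set of paths satisfying at least one of the following conditions.

- **(C1)** $[a_j,Z_i]$ is not identically zero.
- **(C2)** No smooth function $\bar f$ with $\partial_i\bar f\equiv0$ satisfies $\bar f(Z_{\tau_q})=F_j(\tau_q)$ for all $q$.
- **(C3)** $i\ne j$, and for some $q$ we have $\sigma_j^2(Z_{\tau_q})=0$ and $Q_M(\tau_q)\not\to0$.

By (1), these conditions involve only the path. The complement of (C2) is a projection of a Borel set, so $A_{ij}$ is universally measurable.

### 3.2 An estimator from finite data

For rates, take $T=1$ and $t_r=r/n$. Let each coordinate of the error have variance at most $s^2\le1$. Put
$$w=\max\{1,\lceil(sn)^{2/3}\rceil\},\qquad \ell=w/n.$$

**Assumption 1 (Bounded coefficients).** The maps $f,g$ are $C^2$. They and their first two derivatives are bounded entrywise by $L\ge2$.

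**Assumption 2 (Dictionary and diffusive zeros).** We have $f_j=\theta^\top\phi$ for a known $\phi:\mathbb R^D\to\mathbb R^p$ that is bounded by $L$ and $L$-Lipschitz. Moreover, $\sigma_j^2\ge1/L$ wherever $|g_j|\le1/L$.

The diffusion and the other drift components are unknown and nonparametric.

**Algorithm 1 (Least squares on quiet blocks).**

1. Split the samples into complete blocks, each made of 18 consecutive windows of $w$ samples. Let $\bar X_{b,1},\dots,\bar X_{b,18}$ be the window means in block $b$.
2. For $k=1,\dots,9$, let $\Delta_{b,k}$ be coordinate $j$ of $\bar X_{b,2k}-\bar X_{b,2k-1}$.
3. Keep block $b$ if $\max_{k\le8}|\Delta_{b,k}|\le K\ell$.
4. Regress $\Delta_{b,9}/\ell$ on $\phi(\bar X_{b,1})$ over the kept blocks, and return a least squares solution $\hat\theta$.

## 4 Theoretical considerations

We ask in turn what a path identifies, when the posterior is consistent, and how fast one can learn. The proofs are in Appendices A and B.

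### 4.1 Structure identifiability from one path

**Theorem 1 (The drift at the zeros).** *In every model, almost surely, $F_j(t)=f_j(Z_t)$ simultaneously for all $t\in[0,T]$ with $g_j(Z_t)=0$. Conversely, if $g_j(z)\neq0$, then $f_j$ can be modified to take any value at $z$ without changing the null sets of the law of $Z$.*

One value of $f_j$ does not say which variables $f_j$ depends on. The next result nevertheless needs only one zero.

**Theorem 2 (One instant certifies an edge).** *The set $A_{ij}$ is a certificate for $i\to j$. In every smooth model, $Z\in A_{ij}$ almost surely on the event that some $t\in[0,T)$ satisfies one of:*

1. $(g_ig_j\,\partial_ig_j)(Z_t)\neq0$;
2. *$g_j(Z_t)=0$ and $(g_i\,\partial_if_j)(Z_t)\ne0$.*

For an exact answer, call $z\in\Sigma_j$ *regular* if $g_k(z)\ne0$ for all $k\neq j$ and $z$ is of one of two kinds:

- *diffusive:* $\sigma_j^2(z)>0$;
- *ballistic:* $g_j$ vanishes on the hyperplane $\{x:x_j=z_j\}$, and $(f_j\,\partial_jg_j)(z)\ne0$.

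Say that $z\in\Sigma_j$ *carries* $i\to j$ if $\partial_if_j$ does not vanish identically on any neighbourhood of $z$ in $\Sigma_j$.

**Theorem 3 (Which edges a path reveals).** *Consider an analytic model with $g_k(z_0)\ne0$ for all $k$, and an edge $i\to j$, where $i=j$ is allowed.*

1. *If it is not a drift edge, then $Z\in A_{ij}$ almost surely.*
2. *If it is a drift edge, then $Z\in A_{ij}$ almost surely on the event that, before time $T$, the path visits a regular point of $\Sigma_j$ that carries it.*
3. *If it is a drift edge, let $E$ be the set of paths that meet $\Sigma_j$, if at all, only at regular points that do not carry it. There is an analytic model without this edge whose law is equivalent to the true law on $E$.*

Parts 2 and 3 cover all paths that meet only regular zeros and do not end at a zero. By part 3, every certificate has probability zero on $E$. Equivalence also preserves convergence in probability. So if $E$ has positive probability, no graph estimator is consistent on $E$ under both models.

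The theorem shows why the union of drift and diffusion edges is the natural target. The path reveals how $f_j$ varies along $\Sigma_j$. A coordinate direction can fail to be tangent to $\Sigma_j$ only if $g_j$ depends on that coordinate, and then the edge is already visible in the diffusion.

### 4.2 Consistency

**Corollary 4.** *Fix the error law, a dense sequence of observation times, and a prior on models as in Theorem 3.*

1. *Suppose that, almost surely under the joint law of model and path, every visited point of $\Sigma_j$ is regular and carries all drift edges into $j$. On the event that $g_j(Z_t)=0$ for some $t<T$, the posterior of the parent set of $j$ converges almost surely to the point mass at the truth.*
2. *Fix two models that differ only in $f_j$. Under either one, on the event that $g_j(Z_t)\neq0$ throughout $[0,T]$, their Bayes factor converges almost surely to a limit in $(0,\infty)$.*

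### 4.3 Rates

Under Assumptions 1 and 2, let $\Lambda$ be the local time of $g_j(Z)$ at zero, and set
$$\Gamma=\int_0^1(\phi\phi^\top)(Z_t)\,d\Lambda_t .$$

**Theorem 5 (Diffusive zeros).**

1. *There are $K,C$, depending only on $L,D,p$, such that under Assumptions 1 and 2, for all $x,\lambda>0$,*
$$P\big(|\hat\theta-\theta|>x\,\ell^{1/4},\ \Gamma\succeq\lambda I\big)\le\frac C\lambda\Big(\frac1x+\ell^{1/4}\Big).$$
2. *Consider the model with $z_0=0$, errors $N(0,s^2I)$, and*
$$Z_1=W_1,\qquad Z_2=W_2,\qquad dZ_3=\theta\tanh(Z_2)\,dt+\tanh(Z_1)\,dW_3.\tag{2}$$
*The two error probabilities of any test between the parameters $0$ and $\theta$ sum to at least $1-C|\theta|\ell^{-1/4}$.*

The minimax rate is therefore
$$\ell^{1/4}\asymp\max\{n^{-1/4},\,(s^2/n)^{1/12}\}.$$
In (2), $\Gamma>0$ almost surely and its law does not depend on $\theta$, so the restriction on $\Gamma$ does not avoid the lower bound when $\lambda$ is small.

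For an analytic model and dictionary, $\Gamma\succ0$ almost surely once the path visits, before time 1, a regular zero at which the germs of $\phi_1,\dots,\phi_p$ on $\Sigma_j$ are linearly independent (Appendix B.1). On $\{\Gamma\succ0\}$, thresholding $\hat\theta$ at $\ell^{1/8}$ consistently recovers the support of $\theta$.

**Theorem 6 (Ballistic zeros).** *Let $s>0$ and let $n$ be large.*

1. *Under Assumption 1, suppose $g_j(z_0)=\sigma_j^2(z_0)=0$ and $i\ne j$. Then $(g_i^2\,\partial_if_j)(z_0)$ can be estimated with mean absolute error at most $C(\log n)^{-1/2}$, where $C=C(L,D)$.*
2. *Consider the model with $z_0=0$, errors $N(0,s^2I)$, $|\theta|\le\frac12$, and*
$$Z_1=W_1,\qquad dZ_2=(1+\theta\tanh Z_1)\,dt+\tanh(Z_2)\,dW_2.\tag{3}$$
*The two error probabilities of any test between $0$ and $\theta$ sum to at least $1-C|\theta|\sqrt{\log n}-C/(s\sqrt n)$.*

## 5 Related work

**Structure learning for SDEs.** The graph of an SDE goes back to Hansen and Sokol (2014). Existing recovery guarantees for drift edges use a long horizon (Bento et al., 2010; Marushkevych et al., 2025), many paths (Manten et al., 2025), or population snapshots (Guan et al., 2024). Chen et al. (2026) use linear diffusion coefficients, which vanish on hyperplanes. They take the drift from a physical model and learn the diffusion edges. We know of no earlier characterization of the drift edges revealed by one path on a fixed interval.

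**Drift inference under degenerate noise.** It is classical that divergence of $\int (f_j-\bar f_j)^2g_j^{-2}dt$ separates two given laws (Jacod and Shiryaev, 2003, Chapter IV). The closest precursors of Theorem 1 are one-dimensional: Bessel and Cox–Ingersoll–Ross laws can become singular when the process hits zero (Overbeck, 1998; Cherny and Urusov, 2006). Theorem 1 gives one formula for all Lipschitz systems with diagonal noise. Theorems 2 and 3 separate a model from the whole nonparametric class that lacks an edge. Drift information is also unusually strong for coordinates with no noise at all (Ditlevsen and Samson, 2019) and under pure-jump noise (Bayraktar and Clément, 2025).

**Techniques.** Regularized inverse-variance weights appear in du Roy de Chaumaray (2015), for long horizons. Our window means are a form of pre-averaging (Jacod et al., 2009). The exponent $1/4$ is familiar from other statistics governed by local time (Jacod, 1998; Lejay et al., 2014). Corollary 4 uses Doob's martingale argument for posterior consistency.

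## 6 Examples

**Additive noise.** Let $Z_1=W_1$ and $dZ_2=GZ_1dt+dW_2$, with $G\in\{0,1\}$. The Bayes factor converges to $\exp(\int_0^TZ_1dZ_2-\frac12\int_0^TZ_1^2dt)$, which is finite and positive. The conclusion of Theorem 4.3 of Wang et al. (2024) thus fails even for exact inference.

**A visible and an invisible edge.** Let $Z_1=1+W_1$, $Z_2=W_2$ and $g_3=z_1$. If $f_3=z_2$, the edge $2\to3$ is certified as soon as $Z_1$ has hit zero. If $f_3=z_1z_2$, it can never be certified in finite time.

**Multiplicative noise.** Let $g_j=z_j$ and $f_j>0$ for all $j$, with $f$ analytic and all coordinates of $z_0$ negative. Each coordinate crosses zero at most once, by (4) below. Suppose $\partial_if_j\not\equiv0$ on $\{z_j=0\}$ for every drift edge. On the event that all coordinates cross before $T$, at distinct times, these $D$ crossings reveal every drift edge.

**Lipschitz continuity is needed.** Let $Z_1=W_1$, $Z_2=W_2$ and $dZ_3=\theta\,dt+|(Z_1,Z_2)|^\alpha dW_3$, with $0<\alpha<1$. Then $g_3(Z_0)=0$, but $E\int_0^Tg_3^{-2}(Z_t)dt<\infty$. The Cameron–Martin theorem, applied conditionally on $(W_1,W_2)$, shows that all values of $\theta$ give equivalent laws.

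## 7 Conclusion

On a fixed horizon, drift edges are learned at the zeros of the diffusion and nowhere else. Three limitations remain. The exact characterization covers regular zeros only, and zeros of higher order can reveal more. Theorem 5 assumes a finite dictionary. The upper bound in Theorem 6 assumes that the crossing time is known. We have not studied the estimators numerically.

## References

- Bayraktar, E. and Clément, E. (2025). Estimation of a pure-jump stable Cox–Ingersoll–Ross process. *Bernoulli* 31.
- Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. *NeurIPS*.
- Chen, J., Shi, N. and Yue, X. (2026). Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907.
- Cherny, A. and Urusov, M. (2006). On the absolute continuity and singularity of measures on filtered spaces: separating times. In *From Stochastic Calculus to Mathematical Finance*. Springer.
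- Ditlevsen, S. and Samson, A. (2019). Hypoelliptic diffusions: filtering and inference from complete and partial observations. *JRSS B* 81.
- du Roy de Chaumaray, M. (2015). Weighted least squares estimation for the subcritical Heston process. arXiv:1509.09167.
- Guan, V. et al. (2024). Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.
- Hansen, N. and Sokol, A. (2014). Causal interpretation of stochastic differential equations. *Electron. J. Probab.* 19.
- Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré B* 34.
- Jacod, J., Li, Y., Mykland, P., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stoch. Proc. Appl.* 119.
- Jacod, J. and Shiryaev, A. (2003). *Limit Theorems for Stochastic Processes*. Springer.
- Karandikar, R. (1995). On pathwise stochastic integration. *Stoch. Proc. Appl.* 57.
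- Lejay, A., Mordecki, E. and Torres, S. (2014). Is a Brownian motion skew? *Scand. J. Statist.* 41.
- Manten, G. et al. (2025). Signature kernel conditional independence tests in causal discovery for stochastic processes. *ICLR*.
- Marushkevych, D., Pina, F. and Podolskij, M. (2025). Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.
- Overbeck, L. (1998). Estimation for continuous branching processes. *Scand. J. Statist.* 25.
- Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer.
- Stein, E. and Stein, J. (1991). Stock price distributions with stochastic volatility: an analytic approach. *Rev. Financ. Stud.* 4.
- Wang, B., Jennings, J. and Gong, W. (2024). Neural structure learning with stochastic differential equations. *ICLR*. arXiv:2311.03309.

## Appendix A: Identifiability from one path

### A.1 The drift at the zeros

We begin with the source of all the non-identifiability statements.

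**Lemma A.1 (Equivalence).** *Let two models differ only in $f_j$. Suppose $f_j-\bar f_j=g_ju$ on an open set $O$, with $u$ continuous on $O$. Then their laws are equivalent on the set of paths that stay in $O$ during $[0,T]$.*

*Proof.* Let $\rho$ be the exit time from a relatively compact open subset of $O$. The stochastic exponential of $-\int u(Z)\,dW_j$ at time $\rho\wedge T$ defines an equivalent probability measure. Under it, $Z$ solves the second equation until $\rho\wedge T$, and uniqueness identifies the stopped law. So the laws are equivalent on $\{\rho>T\}$. Now exhaust $O$. ∎

*Proof of Theorem 1.* The martingale part of each coordinate is a Brownian motion run with a clock that is almost surely Lipschitz on $[0,T]$. By Lévy's modulus of continuity and the Lipschitz property of $g_j$, there is a finite random $C$ such that
$$a_j(s)\le C\,r\log(1/r)\qquad\text{whenever } a_j(t)=0\text{ and }r=|s-t|\le1/e .$$

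Fix a dyadic interval $I$. Put $J_m=\int_Iw_m\,ds$ and $\delta=\min(|I|/2,1/e)$. If $I$ contains a zero, then for large $m$,
$$J_m\ge\int_{\exp(-e^m)}^{\delta}\frac{dr}{(C+1)\,r\log(1/r)}=\frac{m-\log\log(1/\delta)}{C+1}.$$

The integral $N_m=\int_Iw_m\,g_j(Z)\,dW_j$ has quadratic variation at most $J_m$. The exponential supermartingale gives
$$P\big(|N_m|>\tfrac12m^{-1/4}J_m+m^{1/2}\big)\le2\exp(-m^{1/4}).$$
By Borel–Cantelli, $N_m/J_m\to0$ almost surely on the event that $I$ contains a zero. On that event, $F_j(I)$ lies between the minimum and the maximum of $f_j(Z)$ on $I$. This holds for all dyadic $I$ at once, so continuity proves the first claim.

For the converse, add to $f_j$ a multiple of a bump function supported in $\{g_j\neq0\}$, and apply Lemma A.1 with $O=\mathbb R^D$. ∎

### A.2 One instant certifies an edge

The next two lemmas treat a process started at $z\in\Sigma_j$. By the strong Markov property, they apply at each $\tau_q$. Their almost sure conclusions depend only on the germ of the path, so we may cut off the coefficients and use Assumption 1.

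**Lemma A.2 (Slope at a non-diffusive zero).** *If $g_j(z)=\sigma_j^2(z)=0$ and $i\ne j$, then $Q_M(0)\to(g_i^2\partial_if_j)(z)$ almost surely. Under Assumption 1, the $L^2$ error is at most $C(L,D)M^{-1/2}$.*

*Proof.* Let $Y=g_j(Z)$. It has bounded drift, and its diffusion coefficients $g_k\partial_kg_j$ are Lipschitz and vanish at $z$. The Burkholder–Davis–Gundy inequality gives $\|Z_t-z\|_4\le C\sqrt t$, and hence $\|Y_t\|_4\le Ct$.

Let $\chi=1_{(2h,3h]}-1_{(h,2h]}$ and $c_k=(g_k\partial_kf_j)(z)$. For $t\in[h,3h]$, Itô's formula gives
$$f_j(Z_t)-f_j(Z_h)=\sum_kc_k(W_{t,k}-W_{h,k})+O_{L^4}(h).$$
Since $\int\chi=0$, the variables $U_m,V_m$ differ by $O_{L^4}(\sqrt h)$ from
$$U_m'=h^{-3/2}\Big(\sum_kc_k\int\chi(t)(W_{t,k}-W_{h,k})\,dt+\int\chi\, Y\,dW_j\Big),\qquad V'_m=g_i(z)\frac{W_{3h,i}-W_{h,i}}{\sqrt h}.$$
Both are bounded in $L^4$. As $W_i$ and $W_j$ are orthogonal,
$$E[U'_mV'_m\mid\mathcal F_h]=g_i(z)\,c_i\,h^{-2}\int\chi(t)(t-h)\,dt=(g_i^2\partial_if_j)(z).$$

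The product $U_m'V_m'$ is $\mathcal F_{3h}$-measurable. The centred products at different scales are therefore orthogonal, with bounded variance. This gives the $L^2$ bound, and the strong law for uncorrelated variables gives almost sure convergence. The approximation errors are summable in $L^2$, so both conclusions pass to $Q_M$. ∎

A smooth function is *flat* at a point if its Taylor series there is zero.

**Lemma A.3 (Zeros visited near a diffusive point).** *Suppose $g_j(z)=0<\sigma_j^2(z)$ in a smooth model. Almost surely, the following hold for every smooth $u$ that vanishes at $Z_t$ for all sufficiently small $t$ with $g_j(Z_t)=0$.*

1. *If $g_i(z)\neq0$ and $\partial_ig_j(z)=0$, then $\partial_iu(z)=0$.*
2. *If $g_k(z)\ne0$ for all $k\neq j$, then $u|_{\Sigma_j}$ is flat at $z$.*

*Proof.* Let $\delta_h$ multiply coordinate $j$ by $h^{-1}$ and the other coordinates by $h^{-1/2}$. Define
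$$\nu(x)=\sum_{k\ne j}\partial_kg_j(z)\,x_k,\qquad \mathcal V=\operatorname{span}\big(\{e_j\}\cup\{e_k:g_k(z)\ne0\}\big).$$
As $h\to0$, the process $Z^h_t=\delta_h(Z_{ht}-z)$, $t\in[0,1]$, converges in law to
$$Z^0_{t,k}=g_k(z)B_{t,k}\quad(k\ne j),\qquad Z^0_{t,j}=f_j(z)\,t+\int_0^t\nu(Z^0_s)\,dB_{s,j},$$
where $B$ is a Brownian motion. Indeed, taking $B=h^{-1/2}W_{h\,\cdot}$, Taylor's formula and the Itô isometry show that the difference tends to zero uniformly in probability.

Given $(B_k)_{k\ne j}$, the last integral is a Brownian motion with a continuous, strictly increasing clock. So the support of $Z^0$ consists of all continuous $\mathcal V$-valued paths starting at 0. For an open set meeting this support, the event that $Z^{1/m}$ lies in it infinitely often has positive probability. By Blumenthal's law, it has probability one. Using a countable base, we conclude that almost surely every such path is a limit point of $(Z^{1/m})$. Fix an outcome with this property.

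Let $x\in\mathcal V\cap\ker\nu$. Since $\nu\neq0$ on $\mathcal V$, we can choose a limit path $y$ with $y_{1/2}=x$ and $\nu(y_t)=t-\frac12$ near $t=\frac12$. Along the corresponding subsequence, $h^{-1/2}g_j(Z_{ht})\to\nu(y_t)$ uniformly. The intermediate value theorem gives times $t_h\to0$ with
$$g_j(Z_{t_h})=0,\qquad\delta_h(Z_{t_h}-z)\to x .$$

Choose $k$ with $(g_k\partial_kg_j)(z)\ne0$, and let a prime denote deletion of coordinate $k$. Near $z$, the set $\Sigma_j$ is a graph over the remaining coordinates. Let $v$ be $u|_{\Sigma_j}$ in these coordinates. Give coordinate $j$ weight 2 and the others weight 1.

Suppose $v$ is not flat at $z'$, and let $P\neq0$ be the part of its Taylor series of lowest weight $d$. Then
$$0=h^{-d/2}v(Z'_{t_h})\to P(x').$$
Because $e_k\in\mathcal V$ and $\nu(e_k)\neq0$, the points $x'$ fill $\mathcal V'$. So $P$ vanishes on $\mathcal V'$.

In case 2, $\mathcal V'$ is the whole space, which contradicts $P\ne0$. In case 1, $i\notin\{j,k\}$ and $\partial_iv(z')=\partial_iu(z)$. If this number were non-zero, then $d=1$ and $P(e_i)\ne0$, although $e_i\in\mathcal V'$. ∎

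*Proof of Theorem 2.* In a model without the edge, (1) excludes (C1), Theorem 1 with $\bar f=f_j$ excludes (C2), and Lemma A.2 excludes (C3), almost surely. So $A_{ij}$ is a certificate.

Condition 1 of the theorem gives (C1), by (1). If condition 2 holds, then by continuity it holds at some $\tau=\tau_q$, and necessarily $i\ne j$. There are three cases.

- If $\sigma_j^2(Z_\tau)=0$, Lemma A.2 gives (C3).
- If $\sigma_j^2(Z_\tau)>0$ and $\partial_ig_j(Z_\tau)\neq0$, then $g_j(Z)$ is non-zero at times arbitrarily soon after $\tau$. Condition 1 holds at such times.
- If $\sigma_j^2(Z_\tau)>0$ and $\partial_ig_j(Z_\tau)=0$, suppose (C2) fails with witness $\bar f$. By Theorem 1 and continuity, $u=f_j-\bar f$ vanishes at all zeros visited before $T$. Lemma A.3(1) gives $\partial_if_j(Z_\tau)=0$, a contradiction. ∎

### A.3 The exact characterization

We first show that a ballistic crossing avoids any fixed hypersurface across which the process diffuses.

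**Lemma A.4 (Location of a crossing).** *In a smooth model, let $g_j$ vanish on $\{x_j=c\}$, and let $u$ be smooth. Almost surely there is no $t>0$ with*
$$Z_{t,j}=c,\qquad f_j(Z_t)\ne0,\qquad u(Z_t)=0,\qquad \sum_k(g_k\partial_ku)^2(Z_t)>0.$$

*Proof.* Write $g_j=(x_j-c)\gamma$, with $\gamma$ smooth and bounded. Let $\mathcal E$ be the stochastic exponential of $\int\gamma(Z)\,dW_j$. If $Z_{t,j}=c$, variation of constants and Hölder continuity of the paths give, with $\alpha=0.45$,
$$Z_{s,j}-c=\mathcal E_s\int_t^s\frac{f_j(Z_r)}{\mathcal E_r}\,dr=f_j(Z_t)(s-t)+O(|s-t|^{1+\alpha}).\tag{4}$$
A time $t$ as in the statement is therefore an isolated visit to $c$. It is the first visit after some rational $q<t$.

Fix $q$ and $\eta>0$. It suffices to treat the event that this first visit $\tau>q$ has $u(Z_\tau)=0$ and lies in
$$O_\eta=\Big\{|x|<1/\eta,\ |f_j|>\eta,\ \sum_k(g_k\partial_ku)^2>\eta\Big\}.$$
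Let $s_h$ be the first time after $q$ at which $|Z_j-c|=h$, and let $t_h=s_h+h/|f_j(Z_{s_h})|$. On our event, $s_h\uparrow\tau$, and (4) gives $t_h-\tau=O(h^{1+\alpha})$. Since $\alpha(1+\alpha)>3/5$, for all small $h$ we have
$$Z_{s_h}\in O_\eta\qquad\text{and}\qquad|u(Z_{t_h})|\le h^{3/5}.$$

By the strong Markov property, the probability of this last event is at most
$$\sup_{x\in O_\eta}P_x\big(|u(Z_{h/|f_j(x)|})|\le h^{3/5}\big).$$
Uniformly over $x\in O_\eta$, the variable $(u(Z_r)-u(x))/\sqrt r$ is a Gaussian of variance at least $\eta$, plus a term that tends to zero in probability as $r\to0$. The supremum thus tends to zero, and Fatou's lemma finishes the proof. ∎

*Proof of Theorem 3.* **Part 1.** The equation is elliptic on a small ball around $z_0$, so the process killed on leaving the ball has a density. The non-zero analytic function $g_ig_j\partial_ig_j$ vanishes only on a Lebesgue null set. Hence it is almost surely non-zero at $Z_t$ for some small rational $t$. Apply Theorem 2.

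**Part 2.** Suppose first that the visited point is diffusive. By the identity theorem, being regular, diffusive and carrying the edge is an open condition in $\Sigma_j$. It therefore holds at some $Z_{\tau_q}$.

If (C2) failed with witness $\bar f$, Lemma A.3(2) would make $(f_j-\bar f)|_{\Sigma_j}$ flat at this point. The field $\partial_i$ is tangent to $\Sigma_j$, because $\partial_ig_j\equiv0$. So $\partial_if_j|_{\Sigma_j}$ would be flat too. Being analytic, it would vanish nearby, a contradiction.

Suppose instead that the visited point $Z_t$ is ballistic, on the hyperplane $\{x_j=c\}$. Then $t>0$, and $i\ne j$ because $\partial_jg_j(Z_t)\ne0$. If $\partial_if_j(Z_t)=0$, analyticity provides a derivative $u=\partial^\beta\partial_if_j$, with $\beta_j=0$, such that $u(Z_t)=0$ and $\partial_ku(Z_t)\ne0$ for some $k\ne j$. There are countably many $\beta$. There are also only countably many possible $c$, since $g_j$ is analytic and not identically zero. Lemma A.4 excludes all these cases. Hence $\partial_if_j(Z_t)\ne0$ almost surely, and Theorem 2 applies.

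**Part 3.** Define $\bar f_j$ by setting the $i$th argument of $f_j$ to 0, and keep all other coefficients. The new model is analytic and lacks the edge. Let $O$ be the union of $\{g_j\ne0\}$ and the regular zeros that do not carry the edge. This set is open, and $E$ is the set of paths that stay in $O$.

Let $x\in\Sigma_j\cap O$. The line through $x$ in direction $e_i$ lies in $\Sigma_j$. The function $\partial_if_j$ vanishes on a segment of this line, and hence on all of it. Therefore $f_j(x)=\bar f_j(x)$. As $\nabla g_j\ne0$ at regular zeros, $(f_j-\bar f_j)/g_j$ extends continuously to $O$. Apply Lemma A.1. ∎

*Proof of Corollary 4.* The event in part 1 is determined by the data. On it, the parent set equals $\{i:Z\in A_{ij}\}$ almost surely, by Theorems 2 and 3. Martingale convergence of the posterior proves part 1.

For part 2, take the densities of the first $n$ observations under the two models with respect to their equal mixture. These converge to the densities of the full data. By Lemma A.1 with $O=\{g_j\ne0\}$, both limits are almost surely positive on the stated event. ∎

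## Appendix B: Rates

### B.1 Upper bound in Theorem 5

Constants depend only on $L,D,p$. The filtration includes the errors observed so far. Write $Y=g_j(Z)$, an Itô process with bounded coefficients.

Block $b$ covers $(u_b,u_{b+1}]$, where $u_b=18b\ell$. Let $S_b$ indicate that it is kept. Put $\pi_b=E[S_b\mid\mathcal F_{u_b}]$ and $\phi_b=\phi(\bar X_{b,1})$. We have
$$\Delta_{b,k}=\int\kappa_{b,k}\,dZ_j+e_{b,k},\qquad Ee_{b,k}^2\le2s^2/w\le2\ell^2 .$$
Here $e_{b,k}$ is the averaged measurement error, and $\kappa_{b,k}$ is an average of indicators of intervals of length $\ell$ inside the $k$th pair of windows. Thus $0\le\kappa_{b,k}\le1$, $\int\kappa_{b,k}=\ell$ and $\int\kappa_{b,k}^2\ge\ell/2$.

**Step 1: blocks that follow a zero are often kept.** For $b\ge1$, let
$$\rho_b=\inf\{t\ge u_{b-1}:Y_t=0\}\wedge u_b,\qquad H_b=1\{Y_{\rho_b}=0\}.$$
On $\{H_b=1\}$ we have $E[Y_t^2\mid\mathcal F_{\rho_b}]\le C\ell$ throughout block $b$, so $E[\Delta_{b,k}^2\mid\mathcal F_{\rho_b}]\le C\ell^2$. By Chebyshev's inequality, we can fix $K$ so that
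$$E[S_b\mid\mathcal F_{\rho_b}]\ge H_b/2.\tag{5}$$

**Step 2: few other blocks are kept.** Let $\psi(x)=(1+x^2/\ell)^{-1}$, and suppose $y:=|Y_{u_b}|/\sqrt\ell\ge1$. Write
$$\Delta_{b,k}=Y_{u_b}\int\kappa_{b,k}\,dW_j+e_{b,k}+R_k,\qquad E[R_k^8\mid\mathcal F_{u_b}]\le C\ell^8 .$$
The conditional probability that some $|R_k|$ exceeds $\ell\sqrt y$ is at most $Cy^{-4}$.

Given $\mathcal F_{u_b}$ and the errors, the first terms are independent Gaussians with standard deviation at least $y\ell/\sqrt2$. Each lies in a given interval of length $2(K+\sqrt y)\ell$ with probability at most $Cy^{-1/2}$. There are eight of them, so
$$\pi_b\le C\psi(Y_{u_b})^2.\tag{6}$$
This bound is trivial when $y<1$.

Apply Itô's formula to a function whose derivative is $\sqrt\ell\arctan(x/\sqrt\ell)$. It gives $E\int_0^1\psi(Y_t)\sigma_j^2(Z_t)\,dt\le C\sqrt\ell$. Where $\sigma_j^2<1/L$, Assumption 2 gives $\psi(Y)\le L^2\ell$. Hence $E\int_0^1\psi(Y_t)\,dt\le C\sqrt\ell$.

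For $t$ in block $b$, Jensen's inequality gives $\psi(Y_{u_b})\le CE[\psi(Y_t)\mid\mathcal F_{u_b}]$. Together with (5) and (6), this yields
$$E\sum_b\psi(Y_{u_b})\le C\ell^{-1/2},\qquad E\sum_bH_b\le C\ell^{-1/2}.\tag{7}$$

**Step 3: the score.** Write $\Delta_{b,9}/\ell=\theta^\top\phi_b+\xi_b+\beta_b$, where
$$\xi_b=\frac1\ell\Big(\int\kappa_{b,9}Y\,dW_j+e_{b,9}\Big),\qquad\beta_b=\frac1\ell\int\kappa_{b,9}f_j(Z_t)\,dt-f_j(\bar X_{b,1}).$$
Since $E[\beta_b^2\mid\mathcal F_{u_b}]\le C\ell$, Cauchy–Schwarz and (6) give $E[S_b|\beta_b|\mid\mathcal F_{u_b}]\le C\sqrt\ell\,\psi(Y_{u_b})$.

At time $u'=u_b+16\ell$, both $S_b$ and $\phi_b$ are known. Given $\mathcal F_{u'}$, the variable $\xi_b$ has mean zero and variance at most $C(1+Y_{u'}^2/\ell)$. Using $Y_{u'}^2\le2Y_{u_b}^2+2(Y_{u'}-Y_{u_b})^2$, we get
$$E[S_b\xi_b^2\mid\mathcal F_{u_b}]\le C\pi_b/\psi(Y_{u_b})+C\sqrt{\pi_b}\le C\psi(Y_{u_b}).$$
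The terms $S_b\phi_b\xi_b$ are martingale differences. By (7), the score $\mathcal S=\sqrt\ell\sum_bS_b\phi_b(\xi_b+\beta_b)$ satisfies
$$E|\mathcal S|\le C\ell^{1/4}.\tag{8}$$

**Step 4: the design.** Let $\hat\Gamma=\sqrt\ell\sum_bS_b\phi_b\phi_b^\top$, $\Phi_b=(\phi\phi^\top)(Z_{\rho_b})$ and $d_b=\Lambda_{u_b}-\Lambda_{u_{b-1}}$. Local time does not grow on $[u_{b-1},\rho_b]$, so Tanaka's formula gives $E[d_b^2\mid\mathcal F_{\rho_b}]\le C\ell H_b$. By (5), for a small constant $c>0$, the variable $\zeta_b=\sqrt\ell H_bS_b-c\,d_b$ satisfies
$$E[\zeta_b\mid\mathcal F_{\rho_b}]\ge0,\qquad E[\zeta_b^2\mid\mathcal F_{\rho_b}]\le C\ell H_b .$$
Consequently
$$\sum_b\Phi_b\zeta_b\succeq\sum_b\Phi_b\big(\zeta_b-E[\zeta_b\mid\mathcal F_{\rho_b}]\big).$$
Since $\rho_{b+2}\ge u_{b+1}$, the right side is a sum of two martingales, over even and odd $b$. By (7), its $L^2$ norm is at most $C\ell^{1/4}$.

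We now compare the two parts of $\sum_b\Phi_b\zeta_b$ with $\hat\Gamma$ and $\Gamma$. By the Lipschitz bound on $\phi$ and conditional Cauchy–Schwarz, each of
$$\sqrt\ell\,H_b\|\phi_b\phi_b^\top-\Phi_b\|\qquad\text{and}\qquad\Big\|\Phi_bd_b-\int_{u_{b-1}}^{u_b}(\phi\phi^\top)(Z)\,d\Lambda\Big\|$$
has expectation at most $C\ell\,EH_b$. By (7), these sum to at most $C\sqrt\ell$. The final interval not covered by the $d_b$ has length $O(\ell)$ and expected local time $O(\sqrt\ell)$. Since $S_b\ge H_bS_b$, we obtain
$$\hat\Gamma\succeq c\,\Gamma-\mathcal R\,I\qquad\text{for some }\mathcal R\ge0\text{ with }E\mathcal R\le C\ell^{1/4}.$$

**Step 5: conclusion.** The normal equations read $\hat\Gamma(\hat\theta-\theta)=\mathcal S$. If $\Gamma\succeq\lambda I$ and $\mathcal R\le c\lambda/2$, then $|\hat\theta-\theta|\le2|\mathcal S|/(c\lambda)$. Markov's inequality and (8) give the bound. ∎

**Positivity of $\Gamma$.** Just after each $\tau_q$, the process $Y$ is a time-changed Brownian motion with bounded drift, so $\Lambda$ increases immediately. If $v^\top\Gamma v=0$, then $v^\top\phi$ therefore vanishes at every zero visited before time 1. In the analytic case, Lemma A.3(2) and the identity theorem show that it vanishes on $\Sigma_j$ near each such zero that is regular. Linear independence of the germs forces $v=0$.

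### B.2 Lower bound in Theorem 5

Reveal the paths $W_1,W_2$, and extend the observations to a whole number of windows of length $\ell$. Both changes can only increase the Kullback–Leibler divergence. Put $Y=\tanh W_1$ and $\mu_t=\int_0^t\tanh W_{u,2}\,du$.

Let $\nu$ be an absolutely continuous function, depending on $W_1,W_2$, with $\nu_0=0$. The data for coordinate 3 can be written as
$$\Big(\int_0^{r/n}Y\,dW_3+\theta\nu_{r/n}\Big)+\Big(\epsilon_{r,3}+\theta(\mu-\nu)_{r/n}\Big).$$
The Cameron–Martin formula and the data processing inequality give
$$\mathrm{KL}\le\frac{\theta^2}2\,E\Big[\int\frac{\dot\nu_t^2}{Y_t^2}\,dt+\frac1{s^2}\sum_r(\mu-\nu)_{r/n}^2\Big],\qquad 0/0:=0.\tag{9}$$

Call a window $I$ *good* if $|W_1|\ge\sqrt\ell$ throughout it, and *bad* otherwise. Set $\dot\nu=\dot\mu$ on good windows, and $\dot\nu=Y^2\int_I\dot\mu\big/\int_IY^2$ on bad ones.

**Good windows.** They contribute at most
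$$E\int_0^2(1+W_{t,1}^{-2})\,1\{|W_{t,1}|\ge\sqrt\ell\}\,dt\le C\ell^{-1/2}$$
to the integral in (9).

**Bad windows.** A bad window contributes at most $\ell^2/\int_IY^2$. We have $Y^2\ge c\min(W_1^2,\ell)$. After Brownian scaling, this ratio is therefore at most
$$C\Big(\int_0^1\min\{(x+B_t)^2,1\}\,dt\Big)^{-1},$$
where $x$ is the scaled starting point. Let $\Lambda^*$ be the maximal local time of $B$ on $[0,1]$, and let $\varepsilon=\min\{1,1/(4\Lambda^*)\}$. The time spent in $\{|x+B|\le\varepsilon\}$ is at most $\frac12$, so the integral is at least $\varepsilon^2/2$. Since $\Lambda^*$ has all moments, the ratio has a bounded second moment given the start of the window.

Window $k$ is bad with conditional probability at most $C\exp(-W_{k\ell,1}^2/4\ell)$. By Cauchy–Schwarz, the expected total contribution of the bad windows and their expected number are both at most
$$C\sum_{k\le1/\ell}E\exp(-W_{k\ell,1}^2/8\ell)=C\sum_{k\le1/\ell}(1+k/4)^{-1/2}\le C\ell^{-1/2}.$$

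**The error term.** The function $\mu-\nu$ vanishes at all window endpoints and on good windows. On bad windows it is at most $2\ell$ in absolute value. If $w=1$, the last term of (9) is zero. If $w\ge2$, then $w\le2(sn)^{2/3}$, and each bad window contributes at most $4w\ell^2/s^2\le32$.

Thus $\mathrm{KL}\le C\theta^2\ell^{-1/2}$, and Pinsker's inequality concludes the proof. ∎

### B.3 Proof of Theorem 6

**Part 1.** Estimate $Z_t$ by the mean of the next $\lceil\sqrt n\rceil$ samples, which has $L^2$ error $O(n^{-1/4})$. Insert these estimates into $Q_M(0)$, with $M$ the largest integer such that $3^{-M-1}\ge n^{-1/12}$. Each $U_m$ and $V_m$ changes by $O(n^{-1/8})$ in $L^2$, so $Q_M(0)$ changes by $O(n^{-1/8})$ in $L^1$. Since $M\asymp\log n$, Lemma A.2 gives the claim.

**Part 2.** Let $\tilde Z$ solve (3) with parameter $0$ until time $1/n$ and with parameter $\theta$ afterwards. Drive it by the same Brownian motions as the solution $Z$ with parameter $\theta$. Gronwall's lemma gives $E\sup_{t\le1}|Z_t-\tilde Z_t|^2\le Cn^{-2}$. The Gaussian noisy samples of $Z$ and $\tilde Z$ are therefore within total variation distance $C/(s\sqrt n)$.

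The drift of $\tilde Z_2$ is at least $\frac12$. Variation of constants, as in (4), gives $\tilde Z_{t,2}\ge t/(2R)$, where $R=\max_{[0,1]}\mathcal E/\min_{[0,1]}\mathcal E$ has all moments bounded uniformly in $\theta$ and $n$. By Girsanov's theorem, with localization, the divergence of the law of $\tilde Z$ from the law with parameter 0 is at most
$$\frac{\theta^2}2\int_{1/n}^1E\frac{\tanh^2W_{t,1}}{\tanh^2\tilde Z_{t,2}}\,dt\le\frac{\theta^2}2\int_{1/n}^1E\Big[W_{t,1}^2\Big(1+\frac{4R^2}{t^2}\Big)\Big]dt\le C\theta^2\log n .$$
Pinsker's inequality and the triangle inequality for total variation finish the proof. ∎
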